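\documentclass[10pt,twoside]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mt}{\mathcal{T}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\my}{\mathcal{Y}}
\newcommand{\mz}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\score}{sc}
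\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{\bf The critical depth for deep learning under polynomial strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study empirical risk minimization over deep neural networks of polynomial size, when the $n$ observations are strongly mixing with coefficients $\mathcal{O}(r^{-\gamma})$, $\gamma\ge3$. This is a special case of $\psi$-weak dependence, under which Kengne (2023) stated an excess risk bound for networks of depth proportional to $\log n$. We show that this depth is critical.
Firstly, if the depth is at most a small multiple of $\gamma\log n$, then networks with $S$ non-zero parameters generalize at the rate $n^{\epsilon}\sqrt{S/n}$, almost as for independent data, and the stated bound holds. Absolute regularity is not assumed.
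Secondly, if the depth is at least a large multiple of $\gamma\log n$, then a minimizer of the empirical risk can be inconsistent, even with uniform inputs and a constant target. In this regime, no learning rule makes the estimation error uniformly small.

\section{Introduction}
Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary process with values in $\mz=\mx\times\my\subset\R^d\times\R$, of which $Z_1,\ldots,Z_n$ are observed. Given a loss $\ell:\R\times\my\to[0,\infty)$, the risk and the empirical risk of a predictor $h$ are
\[
R(h)=\E\,\ell\big(h(X_0),Y_0\big),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell\big(h(X_t),Y_t\big).
\]
The excess risk of $h$ is $R(h)-R^*$, where $R^*$ is the infimum of $R$ over the measurable maps from $\mx$ to $\my$.

\medskip

Our predictors are feedforward deep neural networks (DNNs) with an activation function $\sigma$. The class $\mh_\sigma(L,N,S,B,F)$ consists of the networks with at most $L$ hidden layers, at most $N$ neurons in each of them, and at most $S$ non-zero weights and biases, all in $[-B,B]$, whose output is bounded by $F$ on $\mx$. For a target of H\"older smoothness $s$ and a parameter $\tau>2+d/s$ (called $\alpha$ there), Kengne \cite{K} takes
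\begin{equation}\label{arch}
L_n=\frac{L_0}{\tau}\log n,\quad N_n=N_0\,n^{d/(s\tau)},\quad S_n=\frac{S_0}{\tau}\,n^{d/(s\tau)}\log n,\quad B_n=B_0\,n^{4(d/s+1)/\tau}.
\end{equation}
His Theorem 4.1 states that empirical risk minimization (ERM) over this class has excess risk of order $n^{-1/\tau}$, whenever the process is $\psi$-weakly dependent with coefficients $\mathcal O(r^{-\gamma})$, $\gamma>3$. This hypothesis includes strong ($\alpha$-) mixing at the same rate. We ask how deep the networks can be for such a bound to hold under strong mixing.

\medskip

Most results on DNNs for mixing data require exponential or subexponential decay of the coefficients; see \cite{KW2,KW3,KFK,MS}. Polynomial decay is treated in \cite{Brown,DM}, under absolute regularity ($\beta$-mixing), which allows the sample to be coupled with independent blocks as in \cite{Yu}. The corresponding tool under strong mixing is Bradley's coupling \cite{Bra83}, whose error is $\alpha(r)$ times the square root of the number of values of the coupled variable. A DNN can distinguish $\exp(\mathcal O(L\log (NB)))$ inputs. So, with polynomial width and polynomial decay, this coupling only reaches bounded depth. The class (\ref{arch}) has polynomial entropy and distinguishes $\exp(\Theta(\log^2n))$ inputs. Our first contribution:
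\begin{itemize}
\item[(i)] A maximal inequality for strongly mixing sequences on alphabets of size up to $\exp(c\gamma\log^2n)$. It holds for function classes of any size and is within a factor $n^\epsilon$ of the bound for independent data. It proves the rate $n^{-1/\tau}$, in the whole range $\tau>2+d/s$, when $L_0/\gamma$ is small.
\end{itemize}

The proof in \cite{K} bounds the estimation error by means of \cite{KW1}, and it places no upper restriction on $L_0$. Our second contribution shows that a restriction is needed:
\begin{itemize}
\item[(ii)] A strongly mixing process whose label is independent of its input, although the first $n$ labels agree with a single parity of $\mathcal O(\gamma\log^2n)$ digits of the input. Hence the alphabet size in (i) is optimal up to the constant in the exponent, and ERM over (\ref{arch}) can be inconsistent when $L_0/\gamma$ is large.
\end{itemize}

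Notations and assumptions are collected in Section 2. Section 3 states the maximal inequality and the example, and Section 4 applies them to DNNs. All proofs are in Section 5.

\section{Notations and assumptions}
\subsection{Some notations}
\begin{itemize}
\item For a signed measure $\mu$ on a finite set, $\mu(\phi)=\sum_z\mu(z)\phi(z)$ and $\|\mu\|_1=\sum_z|\mu(z)|$.
\item $\Ent$, $I$ and $\KL$ are the Shannon entropy, the mutual information and the Kullback--Leibler divergence, in natural units. The total correlation $\TC(\xi_t,t\in E)=\sum_{t\in E}\Ent(\xi_t)-\Ent(\xi_t,t\in E)$ is the divergence of the joint law from the product of its marginals.
\item For probability measures $\mu,\pi$, and for $D$ equal to either $\KL(\mu\|\pi)$ or $\KL(\pi\|\mu)$,
\begin{equation}\label{hell}
\|\mu-\pi\|_1^2\le2D,\qquad |\mu(\phi)-\pi(\phi)|\le2\sqrt{D\,\pi(\phi^2)}+D\|\phi\|_\infty .
\end{equation}
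The first bound is Pinsker's inequality. For the second, write $\mu-\pi=2\sqrt\pi(\sqrt\mu-\sqrt\pi)+(\sqrt\mu-\sqrt\pi)^2$ and use $\sum(\sqrt\mu-\sqrt\pi)^2\le D$.
\item For random elements $U,V$, we set $\alpha(U,V)=\sup_{E,E'}|\PP(U\in E,V\in E')-\PP(U\in E)\PP(V\in E')|$. For a stationary process, $\alpha_Z(r)=\alpha\big((Z_t)_{t\le0},(Z_t)_{t\ge r}\big)$.
\item A \emph{parity} of $b$ bits is an affine map from $\F_2^b$ to $\F_2=\{0,1\}$.
\end{itemize}

\subsection{Some assumptions and strong mixing}
\begin{enumerate}
\item[(\textbf{A1}):] $\mx$ and $\my$ are compact.
\item[(\textbf{A2}):] The loss $\ell$ is bounded and $\mk_\ell$-Lipschitz on $\R\times\my$, and $\sigma$ is Lipschitz.
\item[(\textbf{A3}):] The process is stationary and $\alpha_Z(r)\le\bar\alpha\,r^{-\gamma}$ for all $r\ge1$, where $\bar\alpha>0$ and $\gamma\ge3$.
\end{enumerate}
We use three standard facts. If the pairs $(U_i,V_i)$ are independent, then \cite[Theorem 5.1]{Bra05}
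\begin{equation}\label{sub}
\alpha\big((U_i)_i,(V_i)_i\big)\le\sum_i\alpha(U_i,V_i).
\end{equation}
In particular, adjoining independent randomness to each side does not change $\alpha$. For bounded real variables, with $\osc=\sup-\inf$,
\begin{equation}\label{cov}
|\cov(U,V)|\le\alpha(U,V)\osc(U)\osc(V).
\end{equation}
For variables that take finitely many values in a real Hilbert space,
\begin{equation}\label{groth}
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le8\,\alpha(U,V)\sup\|U\|\,\sup\|V\| .
\end{equation}
This follows from (\ref{cov}) and Grothendieck's inequality, whose constant is less than $2$, applied to the matrix $\PP(U=u,V=v)-\PP(U=u)\PP(V=v)$. Inequalities of this form go back to \cite{DP}.

Under (\textbf{A1}) and (\textbf{A3}), the process is ergodic. By (\ref{cov}), Lipschitz functions $g_1,g_2$ of $u$ and $v$ observations, separated by a gap $r$, have covariance at most $\diam(\mz)^2uv\lip(g_1)\lip(g_2)\alpha_Z(r)$. So, for $\gamma>3$, the weak dependence assumption of \cite{K} is satisfied.

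\section{Uniform convergence on large alphabets}
\begin{thm}\label{thm_max}
For every $\epsilon>0$ there is $c_\epsilon>0$, depending only on $\epsilon$, with the following property. Let $n\ge n_0(\epsilon,\gamma,\bar\alpha)$, and let $(Z_t)$ satisfy (\textbf{A3}) and take values in a finite set $\ma$ with
\[
\log|\ma|\le c_\epsilon\,\gamma\,(\log n)^2 .
\]
Then, for every finite class $\mathcal F$ of functions from $\ma$ to $[0,1]$,
\begin{equation}\label{eq_max}
\E\max_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^nf(Z_t)-\E f(Z_0)\Big|\le n^\epsilon\sqrt{\frac{\log(3|\mathcal F|)}{n}} .
\end{equation}
\end{thm}
The class may contain $\exp(n^{1-3\epsilon})$ functions, whereas under (\textbf{A3}) a single average can deviate with polynomially small probability. Thus (\ref{eq_max}) is out of reach of a union bound. The next result shows that the condition on $\ma$ has the right order in both $n$ and $\gamma$.

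\begin{thm}\label{thm_ex}
There is an absolute constant $C_0$ such that, for all $\gamma\ge3$ and $p\in[0,1]$, one can construct a process $(\omega_t,Y_t)$ with values in $\{0,1\}^\N\times\{0,1\}$ and with the following properties.
\begin{enumerate}
\item[(a)] It satisfies (\textbf{A3}), with $\bar\alpha$ depending only on $\gamma$.
\item[(b)] The bits of $\omega_0$ are independent and fair, $Y_0$ is independent of $\omega_0$, and $\PP(Y_0=1)=p$.
\item[(c)] Almost surely, for all large $n$, there is a non-constant parity $\chi$ of the first $b_n=\lfloor C_0\gamma(\log n)^2\rfloor$ bits such that $Y_t=\chi(\omega_t)$ for $t=1,\ldots,n$.
\end{enumerate}
\end{thm}
Keep only $Y_t$ and the first $b_n$ bits, and let $\mathcal F$ consist of the functions $\ind\{y=\chi(\omega)\}$ with $\chi$ non-constant. Then $\log|\mathcal F|=\mathcal O(\log^2n)$, and the left side of (\ref{eq_max}) tends to $1/2$.

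\section{Excess risk bounds and the critical depth}
For DNNs, the part of $\log|\ma|$ is played by $L\log(NB)$.

\begin{thm}\label{thm_up}
Assume (\textbf{A1})--(\textbf{A3}) and let $\epsilon>0$. There is $c>0$, depending only on $\epsilon$, $d$ and $\lip(\sigma)$, such that the following holds for all large $n$. If $L,S,B\ge1$, $N\ge2$, $F>0$ and $L\log(NB)\le c\,\gamma(\log n)^2$, then
\[
\E\sup_{h\in\mh_\sigma(L,N,S,B,F)}\big|\widehat R_n(h)-R(h)\big|\le n^\epsilon\sqrt{S/n}.
\]
\end{thm}

\begin{thm}\label{thm_low}
There is an absolute constant $C_1$ with the following property. Let $\sigma$ be the ReLU, $\mx=[0,1]^d$, $\my=[0,1]$ and $\ell(u,y)=\min(|u-y|,1)$. Let $\gamma\ge3$ and $\kappa\in(0,1]$, and let $\mh_n=\mh_\sigma(L_n,N_n,S_n,B_n,F_n)$ satisfy, for all large $n$,
\[
L_n\ge C_1\kappa^{-1}\gamma\log n,\qquad \min(N_n,S_n,B_n)\ge n^\kappa,\qquad F_n\ge1 .
\]
\begin{enumerate}
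\item[(a)] There is a process satisfying (\textbf{A3}), with $X_0$ uniform and $R(0)=R^*=1/4$, such that almost surely $\min_{\mh_n}\widehat R_n=0$ for all large $n$. Moreover, for a suitable choice of minimizers $\widehat h_n$,
\[
R(\widehat h_n)-R^*\longrightarrow1/4\quad\text{almost surely}.
\]
\item[(b)] For all large $n$ and every learning rule $\widetilde h_n$, there is a process satisfying (\textbf{A3}), with $X_0$ uniform and $\bar\alpha$ depending only on $\gamma$, such that $\min_{\mh_n}R=0$ and $\E R(\widetilde h_n)\ge1/5$.
\end{enumerate}
\end{thm}

So, when the width, the sparsity and the weights grow like fixed powers of $n$, the critical depth is of order $\gamma\log n$. To return to the estimator of \cite{K}, we add a smoothness assumption.
\begin{enumerate}
\item[(\textbf{A4}):] $\mx=[0,1]^d$, and $R^*=R(h^*)$ for some $h^*$ in the ball of radius $\mk$ of the H\"older space $\mathcal C^s(\mx)$.
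\end{enumerate}
Let $\mh_n$ be the class with parameters (\ref{arch}) and $F_n\ge\mk+1$. Call $(L_0,N_0,S_0,B_0)$ \emph{admissible} if, for large $n$, every function of this H\"older ball is within uniform distance $n^{-1/\tau}$ of $\mh_n$. By \cite[Theorem 1]{OK}, all sufficiently large constants are admissible when $\sigma$ is piecewise linear (and not affine) or locally quadratic.

\begin{cor}\label{cor}
Let $\tau>2+d/s$. There are $c_1,c_2>0$, depending only on $d,s,\tau$ and $\lip(\sigma)$, such that the following holds for admissible constants.
\begin{enumerate}
\item[(a)] If $L_0\le c_1\gamma$, then under (\textbf{A1})--(\textbf{A4}), with probability tending to one, every minimizer $\widehat h_n$ of $\widehat R_n$ over $\mh_n$ satisfies $R(\widehat h_n)-R^*\le(\mk_\ell+1)\,n^{-1/\tau}$.
\item[(b)] If $L_0\ge c_2\gamma$ and $\sigma$ is the ReLU, then there are a loss and a process satisfying (\textbf{A1})--(\textbf{A4}), and minimizers $\widehat h_n$, such that $R(\widehat h_n)-R^*\to1/4$ almost surely.
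\end{enumerate}
\end{cor}

\begin{rmrk}
Part (a) gives the conclusion of \cite[Theorem 4.1]{K} for strongly mixing data. The argument of \cite{K} applies equally to all admissible constants, so part (b) shows that its bound on the estimation error cannot hold in that generality. Our constants $c_1$ and $c_2$ do not match. In particular, we do not decide the case where $\gamma$ is close to $3$ and $L_0$ is the smallest admissible value. Also, part (b) concerns a particular choice among the minimizers. Theorem \ref{thm_low}(b) covers every choice, but its target is a network and need not lie in a fixed H\"older ball.
\end{rmrk}

\section{Proofs of the main results}
\subsection{Proof of Theorem \ref{thm_max}}
The proof has two parts. In the first, we show that a random subsample has small total correlation. This bounds the information that a variable of small entropy can carry about a typical observation. Combined with Pinsker's inequality, in the manner of \cite{XR}, it would only give the square root of the rate (\ref{eq_max}). In the second part, we recover the full rate by replacing the maximizing function with one of small variance.

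\medskip
\noindent\textbf{(1) An information bound.}
Let $X$ have law $P$ on a finite set $\ma$. A \emph{$K$-list} of $X$ is a vector $X'\in\ma^K$ that contains $X$ at a uniform random position and independent samples from $P$ elsewhere. The extra randomness is independent of everything else. This device is familiar from contrastive learning \cite{OLV}. The law of $X'$ is $P^{\otimes K}$, so a $K$-list of a $K^j$-list is a $K^{j+1}$-list. Given $X=x$, the list has density $K^{-1}\sum_k\ind\{x_k=x\}/P(x)$. Jensen's inequality therefore gives
\begin{equation}\label{list}
I(X;X')\le\log\frac{|\ma|+K-1}{K}\le\frac{|\ma|}{K}.
\end{equation}

\begin{lem}\label{lem_list}
Let $X,V^-,V^+$ take finitely many values, let $V=(V^-,V^+)$, and let $X'$ be a $K$-list of $X$. Then
\[
I(X;V^-)+I(X;V^+)\le I(X;V)+I(X';V)+8K\alpha(V^-,V^+).
\]
\end{lem}
\begin{proof}
Let $p^\pm$ be the density with respect to $P$ of the law of $X$ given $V^\pm$. For $\mathbf x=(x_1,\ldots,x_K)$ in the support of $P^{\otimes K}$, set, with $0/0=0$,
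\[
\bar p^\pm(\mathbf x)=\frac1K\sum_{k=1}^Kp^\pm(x_k),\qquad\phi^\pm(\mathbf x)=\frac{p^\pm(x_1)}{\sqrt{\bar p^\pm(\mathbf x)}} .
\]
We view $\phi^\pm$ as a $V^\pm$-measurable element of $L^2(P^{\otimes K})$. Since $\phi^\pm(\mathbf x)^2\le Kp^\pm(x_1)$, we have $\|\phi^\pm\|^2\le K$. Since $\E p^\pm(x_1)=1$, the Cauchy--Schwarz inequality gives
\[
\big(\E\phi^\pm(\mathbf x)\big)^2\le\E\big[p^\pm(x_1)/\bar p^\pm(\mathbf x)\big].
\]
By symmetry of the coordinates, the right side has integral at most $1$. Thus $\|\E\phi^\pm\|\le1$, and (\ref{groth}) yields $\E\langle\phi^-,\phi^+\rangle\le1+8K\alpha(V^-,V^+)$.

Let $\mathbf X=(X,X_2,\ldots,X_K)$, where $X_2,\ldots,X_K$ are fresh samples from $P$. The symmetric function $\bar p^\pm$ is the density of $X'$ given $V^\pm$. Hence
\[
\E\log\phi^\pm(\mathbf X)=I(X;V^\pm)-\tfrac12I(X';V^\pm)\ge I(X;V^\pm)-\tfrac12I(X';V).
\]
The lemma now follows from the Donsker--Varadhan inequality
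\[
I(X;V)=I(\mathbf X;V)\ge\E\log\big(\phi^-(\mathbf X)\phi^+(\mathbf X)\big)-\log\E\langle\phi^-,\phi^+\rangle .\qedhere
\]
\end{proof}

In the next proof, the total correlation is expressed through one-sided information and its derivative through two-sided information. For erasures alone, this is the area theorem of coding theory \cite{AKB}.

\begin{lem}\label{lem_thin}
Let $b\ge1$, let $K\ge2$ be an integer and set $J=\lceil2b/\log K\rceil$. Let $(\xi_t)$ be stationary, with at most $e^b$ values and $\sum_{r\ge1}r\alpha_\xi(r)\le1/K$. Let $E$ contain each element of $\{1,\ldots,m\}$ independently with probability $\rho$, and let $\mt(\rho)$ be the average over $E$ of $m^{-1}\TC(\xi_t,t\in E)$. For each $\delta>0$ there is $C_\delta\ge1$, depending only on $\delta$, such that
\[
\mt(\rho)\le b\,C_\delta^{J}\rho^{2-\delta}\qquad\text{for }e^{-b}\le\rho\le1 .
\]
\end{lem}
\begin{proof}
Let $0\le u\le u_0=\frac12\log(1/\rho)$ and $\rho_u=\rho e^u$. Draw a random \emph{pattern} as follows: each index $t$ is kept with probability $\rho_u$ and receives a Poisson level $j_t$ of mean $u/2$, all independently. Let $X_t$ be a $K^{j_t}$-list of $\xi_t$, and $X_t'$ a $K$-list of $X_t$. Let $V_t^-$ and $V_t^+$ collect the $X_i$ over the kept indices $i<t$ and $i>t$ respectively, and set $V_t=(V_t^-,V_t^+)$. Informations and mixing coefficients are computed for a fixed pattern, and $[\,\cdot\,]_u$ denotes their average over the pattern and over $t\in\{1,\ldots,m\}$.

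Let $\Phi(u)$ be the average of $m^{-1}\TC(X_t,\ t\text{ kept})$. The averaged quantity lies in $[0,b]$ by data processing, and $\Phi(0)=\mt(\rho)$. The chain rule, in the two directions of time, gives
\[
\Phi(u)=\rho_u\big[I(X_t;V_t^-)\big]_u=\rho_u\big[I(X_t;V_t^+)\big]_u .
\]
Keeping the index $t$ adds $I(X_t;V_t)$ to the total correlation of the other kept variables. Differentiating the product law of the pattern, one index at a time, we get
\[
\Phi'(u)=\rho_u\big[I(X_t;V_t)\big]_u+\frac{\rho_u}2\big[I(X'_t;V_t)-I(X_t;V_t)\big]_u
=\frac{\rho_u}2\big[I(X_t;V_t)+I(X'_t;V_t)\big]_u .
\]
Summing over the positions of the nearest kept index on each side of $t$, and using (\ref{sub}),
\[
\big[\alpha(V_t^-,V_t^+)\big]_u\le\rho_u^2\sum_{i,j\ge1}\alpha_\xi(i+j)\le\rho_u^2/K .
\]
Lemma \ref{lem_list} thus gives $\Phi'(u)\ge\Phi(u)-4\rho_u^3$. Multiplying by $e^{-u}$ and integrating, we obtain
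\[
\mt(\rho)\le\sqrt\rho\,\Phi(u_0)+2\rho^2 .
\]
At $u=u_0$, an index is kept with probability $\sqrt\rho$. Delete the kept indices of level at least $J$. By (\ref{list}), each deletion lowers the total correlation by at most $I(X_t;\xi_t)\le e^bK^{-J}\le\rho$. Then replace each remaining $X_t$ by $\xi_t$, which cannot lower the total correlation. This gives $\Phi(u_0)\le\mt(\rho')+\rho^{3/2}$, where $\rho'=\sqrt\rho\,\PP(j_t<J)$. Hence
\begin{equation}\label{rec}
\mt(\rho)\le\sqrt\rho\,\mt(\rho')+3\rho^2 .
\end{equation}
For any $\lambda>1$, we have $\PP(j_t=0)\le\PP(j_t<J)\le\lambda^J\E\lambda^{-j_t}$, that is,
\[
\rho^{3/4}\le\rho'\le\lambda^J\rho^{(3-1/\lambda)/4}.
\]
In particular $\rho'\in[e^{-b},1]$. Set $a_0=0$ and $a_{k+1}=\frac12+\frac14(3-1/\lambda)a_k$. This sequence increases to $2\lambda/(\lambda+1)$. Starting from $\mt\le b$, induction with (\ref{rec}) shows that $\mt(\rho)\le b(4\lambda^{2J})^k\rho^{a_k}$ on $[e^{-b},1]$. It remains to choose $\lambda$ and $k$ with $a_k\ge2-\delta$.
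\end{proof}

From now on, $\epsilon\in(0,1/4)$ is fixed, $(Z_t)$ satisfies (\textbf{A3}) and has marginal law $P$ on $\ma$, and $n$ exceeds a threshold depending only on $\epsilon,\gamma,\bar\alpha$.

\begin{lem}\label{lem_info}
There is $c>0$, depending only on $\epsilon$, such that the following holds if $\log|\ma|\le c\gamma(\log n)^2$. For every integer $j\ge0$, every $H\ge1$ and every finite-valued $W$ with $\Ent(W)\le H$,
\[
\frac1n\sum_{t=1}^nI(W;Z_t,Z_{t+j})\le n^\epsilon\sqrt{(j+1)H/n}.
\]
\end{lem}
\begin{proof}
Set $b=2c\gamma(\log n)^2$, $q=2(j+1)\lceil n^\epsilon\rceil$ and $\rho=\sqrt{qH/n}$. Then
\[
e^{-b}\le n^{-1/2}\le\rho\le2n^{\epsilon/2}\sqrt{(j+1)H/n}.
\]
If $\rho>1$, the trivial bound $b\le b\rho$ suffices. Otherwise, split $\{1,\ldots,n\}$ into residue classes modulo $q$. Along one class, the pairs $\xi_t=(Z_t,Z_{t+j})$ have mixing coefficients at most $\alpha_Z(qr-j)\le\bar\alpha(n^\epsilon r)^{-\gamma}$. So Lemma \ref{lem_thin} applies with $K=\lceil n^{\epsilon\gamma/2}\rceil$, and $J\le1+8c\epsilon^{-1}\log n$.

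For any set $E$, subadditivity of conditional entropy gives $\sum_{t\in E}I(W;\xi_t)\le H+\TC(\xi_t,t\in E)$. Average over $E$ within each class and sum over the classes. With $\delta=\epsilon/2$, we get
\[
\frac1n\sum_{t=1}^nI(W;\xi_t)\le\frac{qH}{n\rho}+bC_\delta^J\rho^{1-\delta}\le\rho\big(1+bC_\delta^Jn^{\epsilon/4}\big).
\]
Choosing $c$ so that $8c\epsilon^{-1}\log C_\delta\le\epsilon/8$ completes the proof.
\end{proof}

\medskip
\noindent\textbf{(2) Reduction of the variance.}
We keep the hypothesis of Lemma \ref{lem_info}. A \emph{test} is a finite-valued random sequence $f=(f_1,\ldots,f_n)$ of functions $f_t:\ma\to[-1,1]$ with $P(f_t)=0$. It may depend on the data and on extra randomness in any way. It has \emph{cost} $H\ge1$ if $\Ent(f)\le H$. Define its score, and the best score at a given cost, by
\[
\score(f)=\frac1n\sum_{t=1}^n\E f_t(Z_t),\qquad\Delta(H)=\sup\{\score(f):f\text{ has cost }H\}.
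\]
The left side of (\ref{eq_max}) is the score of the maximizing function, centered and given the right sign. So it is at most $\Delta(\log(3|\mathcal F|))$. As $\epsilon$ is arbitrary, it suffices to prove that
\begin{equation}\label{goal}
\Delta(H)\le n^{3\epsilon}\sqrt{H/n}\qquad\text{for all }H\ge1 .
\end{equation}

Let $\mg=(\mg_t)_{t\le n}$ be a filtration of finite $\sigma$-fields. Its entropy is defined as that of $\mg_n$. Set
\[
f^\mg_t(z)=\E[f_t(z)\mid\mg_t],\qquad\nu_t=\mathrm{Law}(Z_t\mid\mg_t)-P,\qquad\dev(\mg)=\frac1{2n}\sum_{t=1}^n\E\|\nu_t\|_1\le1 .
\]
Then $f^\mg$ is a test, and $\score(f^\mg)=n^{-1}\sum_t\E\nu_t(f_t)$. If $\mg$ has entropy at most $H$, then $f^\mg$ has cost $H$, and the centered indicators of the sets $\{z:\nu_t(z)>0\}$ show that
\begin{equation}\label{dev}
\dev(\mg)\le\Delta(H).
\end{equation}

The next lemma says that a test can be predicted from the distant past with little loss. Delayed prediction is used for a similar purpose in \cite{ACN}.

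\begin{lem}\label{lem_lag}
Let $f$ have cost $H\le n$, and set $r=\lceil(n/H)^{1/6}\rceil$. There is a filtration $\mg$, with $\mg_t$ determined by $(Z_i)_{i\le t-r}$, such that $|\score(f)-\score(f^\mg)|\le n^\epsilon\sqrt{H/n}$.
\end{lem}
\begin{proof}
Cut $\{1,\ldots,n\}$ into consecutive blocks $I_1,I_2,\ldots$ of length $r$, the last possibly shorter. For $t\in I_k$, let $\mg_t$ be generated by the observations in the blocks of index at most $k-2$. Let $\pi_k$ be the law of $f$ given the blocks of index at most $k$; for $k\le0$ this is the law of $f$. For a possible value $w$ of $f$, set $\phi_k(w)=\sum_{t\in I_k}w_t(Z_t)$. Then
\[
n\big(\score(f)-\score(f^\mg)\big)=\sum_k\E\big[\pi_k(\phi_k)-\pi_{k-2}(\phi_k)\big].
\]
The chain rule gives $\sum_k\E\KL(\pi_k\|\pi_{k-2})\le2H$. By (\ref{hell}) and the Cauchy--Schwarz inequality, the last display is at most $2\sqrt{2HQ}+2rH$ in absolute value, where $Q=\sum_k\E\phi_k(f)^2$.

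For $j\ge1$, compare the joint law of $f$ and $(Z_t,Z_{t+j})$ with the product of their laws. Pinsker's inequality and (\ref{cov}) give
\[
\E f_t(Z_t)f_{t+j}(Z_{t+j})\le4\alpha_Z(j)+\sqrt{2I(f;Z_t,Z_{t+j})}.
\]
By Lemma \ref{lem_info}, therefore, $Q\le n\big(1+16\bar\alpha+3n^{\epsilon/2}(r^5H/n)^{1/4}\big)$. The result follows, because $r^5H/n\le32$ and $rH/n\le2\sqrt{H/n}$.
\end{proof}

This filtration has large entropy. We reduce it by a sequential form of Maurey's sampling argument.

\begin{lem}\label{lem_comp}
Let $f$ have cost $H$ and let $\dev(\mg)\le v$, where $\sqrt{8H/n}\le\delta\le v\le1$. There is a filtration $\mg'$, with $\mg'_t$ determined by $\mg_t$ and by fresh independent randomness, whose entropy is at most $8H(v/\delta)^2\log(2en|\ma|)$ and which satisfies $|\score(f^\mg)-\score(f^{\mg'})|\le\delta$.
\end{lem}
\begin{proof}
Set $\theta=4Hv/(n\delta^2)\le1/2$ and $m=2\theta nv=8H(v/\delta)^2\in[1,n]$. Using a fresh uniform variable for each $t$, draw a signed measure $\zeta_t$ as follows. With probability $\theta|\nu_t(z)|$, it is the Dirac mass at $z$ times the sign of $\nu_t(z)$. With the remaining probability, it is $0$. Its conditional mean is $\theta\nu_t$, and $p_t=\PP(\zeta_t\ne0)$ satisfies $\sum_tp_t\le m$.

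Let $\mg'_t$ be generated by $\zeta_1,\ldots,\zeta_{t-1}$. By concavity, the entropy of $\mg'$ is at most
\[
\sum_tp_t\log(2e|\ma|/p_t)\le m\log(2en|\ma|).
\]
We have $\E\zeta_t(f_t)=\theta\E\nu_t(f_t)$. Since $f^{\mg'}_t$ is determined by $\mg_t$ and by the uniform variables of index less than $t$, we also have
\[
\E\zeta_t(f_t^{\mg'})=\theta\E\nu_t(f_t^{\mg'})=\theta\E f_t^{\mg'}(Z_t).
\]
Let $\pi_t$ be the law of $f$ given $\zeta_1,\ldots,\zeta_t$. Pinsker's inequality and the chain rule give $\sum_t\E\|\pi_t-\pi_{t-1}\|_1^2\le2H$. Hence
\[
\theta n\,|\score(f^\mg)-\score(f^{\mg'})|\le\sum_t\E\big[\ind\{\zeta_t\ne0\}\|\pi_t-\pi_{t-1}\|_1\big]\le\sqrt{2Hm}=\theta n\delta .\qedhere
\]
\end{proof}

We can now prove (\ref{goal}). Set $a=1/2-\epsilon$ and $\Gamma=\sup_{H\ge1}\Delta(H)(n/H)^a<\infty$. If $\Gamma\le n^{2\epsilon}$, then (\ref{goal}) holds. Suppose that $\Gamma>n^{2\epsilon}$. Choose $H\ge1$ and a test $f$ of cost $H$ whose score $\eta\le1$ is at least $\frac12\Gamma(H/n)^a$. Then $H\le n$, and
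\begin{equation}\label{extremal}
\Delta(xH)\le2\eta x^a\quad\text{for all }x\ge1,\qquad\qquad\sqrt{H/n}\le2n^{-2\epsilon}\eta .
\end{equation}
Call a quantity \emph{polylogarithmic} if it is at most $(\log n)^C$, with $C$ depending only on $\epsilon$.

\medskip
\noindent\emph{Claim.} Let $g$ be a test of cost $yH$, where $y\ge1$ is polylogarithmic, and let $r=\lceil(n/(yH))^{1/6}\rceil$. There is a filtration $\mg$, with $\mg_t$ determined by $(Z_i)_{i\le t-r}$ and fresh randomness, such that $\score(g^\mg)\ge\score(g)-\eta/4$ and $g^\mg$ has cost $y'H$ with $y'$ polylogarithmic.

\medskip
To prove the claim, start from the filtration $\mg^0$ of Lemma \ref{lem_lag}. By (\ref{extremal}), we have $yH\le n$, and the loss in score is at most $\eta/8$. Next, apply Lemma \ref{lem_comp} to $g$ a total of $k_0=\lceil\log n\rceil$ times, with $\delta=\eta/(8k_0)$, to obtain $\mg^1,\ldots,\mg^{k_0}$. The condition $\delta^2\ge8yH/n$ holds by (\ref{extremal}), and the further loss is at most $\eta/8$.

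It remains to bound the entropy. Set $D=512k_0^2\,y\log(2en|\ma|)$, which is polylogarithmic. Suppose that $\dev(\mg^k)\le\eta x_k$ with $1\le x_k\le1/\eta$, and use $v=\eta x_k$ at the next step. Then $\mg^{k+1}$ has entropy at most $Dx_k^2H$. By (\ref{dev}) and (\ref{extremal}), we may take
\[
x_0=1/\eta\le n,\qquad x_{k+1}=\min\big(1/\eta,\ 2D^ax_k^{2a}\big).
\]
Since $2a<1$, we get $x_{k}\le(2D)^{1/(1-2a)}n^{(2a)^k}$, which is polylogarithmic for $k=k_0-1$. This proves the claim, with $\mg=\mg^{k_0}$.

\medskip
Apply the claim to $f$, with $y=1$, and call the resulting test $g$. Then apply it to $g$ with time reversed, which preserves (\textbf{A3}) and $\Delta$, and call the result $\widetilde g$. The test $\widetilde g$ has score at least $\eta/2$ and cost $y''H$, with $y''$ polylogarithmic.

Here $g_t$ is determined by $(Z_i)_{i\le t-r}$, where $r=\lceil(n/H)^{1/6}\rceil$, and by auxiliary randomness. The variable $\widetilde g_t(z)$ is a conditional expectation of $g_t(z)$, and it is determined by $(Z_i)_{i>t}$ and by other auxiliary randomness. The process and the two sources of randomness are independent. Set $\psi_t(z)=\widetilde g_t(z)-\E\widetilde g_t(z)$. By (\ref{sub}), (\ref{cov}) and $\gamma\ge3$,
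\[
\E\psi_t(z)^2=\cov\big(g_t(z),\widetilde g_t(z)\big)\le4\alpha_Z(r)\le4\bar\alpha\sqrt{H/n}\qquad\text{for every }z .
\]
Moreover, $|\psi_t|\le2$, $P(\psi_t)=0$ and $\E\psi_t(Z_t)=\E\widetilde g_t(Z_t)$. Lemma \ref{lem_info} gives $n^{-1}\sum_tI(\widetilde g;Z_t)\le\iota:=n^\epsilon\sqrt{y''H/n}$. Applying (\ref{hell}) to $\mathrm{Law}(Z_t\mid\widetilde g)$ and $P$, we obtain
\[
\frac\eta2\le\frac1n\sum_{t=1}^n\E\psi_t(Z_t)\le2\big(4\bar\alpha\,\iota\sqrt{H/n}\big)^{1/2}+2\iota\le(4\sqrt{\bar\alpha}+2)\,\iota .
\]
By (\ref{extremal}), $\iota\le2n^{-\epsilon}\sqrt{y''}\,\eta$. This is a contradiction for large $n$, and the theorem is proved. \qed

\subsection{Proof of Theorem \ref{thm_ex}}
We use the random walk on unitriangular matrices studied in \cite{CP,PS}, but we give its generators geometrically varying rates. Let $G$ be the group of upper triangular $(m+1)\times(m+1)$ matrices over $\F=\F_{16}$ with unit diagonal, where $m\ge2$. It is generated by the matrices $x_i(a)=\mathrm{Id}+aE_{i,i+1}$, for $1\le i\le m$ and $a\in\F$. On $L^2(G)$, with the uniform law, define
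\[
P_i\phi(g)=\frac1{16}\sum_{a\in\F}\phi\big(g\,x_i(a)\big),\qquad D_i(\phi)=\|\phi-P_i\phi\|,\qquad D(\phi)=\sum_{i=1}^mD_i(\phi).
\]
Each $P_i$ is an orthogonal projection. Given a word $i_1\cdots i_l$, let a \emph{token} start at $i\in\{1,\ldots,m\}$ and read the letters in order. Whenever the letter equals its position, it jumps to a uniformly chosen neighbour in $\{1,\ldots,m\}$. Let $J_i$ be its number of jumps.

\begin{lem}\label{lem_token}
If $\|\phi\|\le1$, then $\|P_{i_l}\cdots P_{i_1}\phi-\E\phi\|\le2\sum_{i=1}^m\E2^{-J_i}$.
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{spread}
D_i(P_i\phi)=0,\qquad D_j(P_i\phi)\le D_j(\phi)+\tfrac14\ind\{|i-j|=1\}D_i(\phi)\quad\text{for }j\ne i .
\end{equation}
The first statement is clear. So is the second when $|i-j|\ge2$, because $P_i$ and $P_j$ then commute.

Let $|i-j|=1$. We need the usual angle computation in a Heisenberg group (cf.\ \cite{EJ}). The commutator of $x_i(a)$ and $x_j(b)$ is $z(ab)$, where $z(c)=\mathrm{Id}+cE_{k,k+2}$ and $k=\min(i,j)$, and $z(c)$ commutes with both. Decompose $L^2(G)$ according to the character $\vartheta$ by which the right translations by $z(c)$ act. If $\vartheta$ is trivial, $P_i$ and $P_j$ commute on that component. Otherwise, let $U_b$ be the right translation by $x_j(b)$. Conjugation by $x_i(a)$ gives $P_iU_bP_i=\vartheta(ab)P_iU_bP_i$ for all $a$. So $P_iU_bP_i=0$ for $b\ne0$, and $P_iP_jP_i=P_i/16$ on that component.

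Hence $M=P_iP_jP_i$ has its spectrum in $\{0,1/16,1\}$. With $\psi=P_i\phi$ and $w=\psi-P_j\psi$, we get
\[
\|w-P_iw\|^2=\langle\psi,(M-M^2)\psi\rangle\le\tfrac1{16}\langle\psi,(\mathrm{Id}-M)\psi\rangle=\tfrac1{16}\|w\|^2 .
\]
Therefore
\[
\|w\|^2=\langle w,\phi\rangle-\langle w,\phi-P_i\phi\rangle\le\|w\|D_j(\phi)+\tfrac14\|w\|D_i(\phi),
\]
which proves (\ref{spread}).

By (\ref{spread}) and induction on $l$,
\[
D_j(P_{i_l}\cdots P_{i_1}\phi)\le\sum_iD_i(\phi)\,\E\big[2^{-J_i}\ind\{\text{the token started at $i$ ends at }j\}\big].
\]
Summing over $j$ gives $D(P_{i_l}\cdots P_{i_1}\phi)\le\sum_iD_i(\phi)\E2^{-J_i}$. It remains to check that $\|\psi-\E\psi\|\le2D(\psi)$ for every $\psi$. For $\Pi=P_m\cdots P_1$, every token jumps at least once, so $D(\Pi\psi)\le D(\psi)/2$. Also, $\|\psi-\Pi\psi\|\le D(\psi)$ by telescoping. Thus $\Pi^k\psi$ converges to a function at distance at most $2D(\psi)$ from $\psi$. The limit is invariant under all the generators, so it is the constant $\E\psi$.
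\end{proof}

\begin{lem}\label{lem_walk}
Let $k\ge1$ be an integer, $T\ge1$ and $m=1+\lceil20k\log(20kT)\rceil$. There is a stationary process $(\xi_t)$, with $\xi_0$ uniform on $\F^m$, such that
\[
\alpha_\xi(r)\le6m\min\big(2^{-k},e^{-r/(2T)}\big)\qquad\text{for all }r\ge1 .
\]
Moreover, with probability at least $1-n/T$, the points $\xi_1,\ldots,\xi_n$ lie on a common hyperplane of the form $\{v:\ v_1+\theta_2v_2+\cdots+\theta_mv_m+\theta_{m+1}=0\}$.
\end{lem}
\begin{proof}
Attach to each $i\le m$ an independent Poisson clock of rate $\lambda_i=T^{-1}e^{(i-1)/(20k)}$, so that $\lambda_m\ge20k$. When clock $i$ rings, multiply the state on the right by $x_i(a)$, with an independent uniform mark $a$. Let $(g_u)_{u\in\R}$ be the stationary version of this walk; its marginal law is uniform. For $t\in\Z$, define $\xi_t$ by writing the last column of $g_t$ as $(\xi_t,1)$.

Only clock $m$ changes the last column. Only clock $1$ changes the first row $(1,\theta_2,\ldots,\theta_{m+1})$ of $g_u^{-1}$, and the product of this row with the last column is $0$. Since $\lambda_1=1/T$, the assertion about the hyperplane follows.

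Let $E$ be an event determined by $(g_u)_{u\le0}$, and set $\phi(g)=\PP(E\mid g_0=g)$. Condition on the ring times in $(0,\infty)$. Select finitely many rings, which form a word $i_1\cdots i_l$ in time order, and let $g^*$ be $g_0$ multiplied by their increments. Then $g^*$ is uniform, and the conditional probability of $E$ given $g^*$ and the unselected marks is $P_{i_l}\cdots P_{i_1}\phi(g^*)$. Suppose that $(\xi_t)_{t\ge r}$ is determined by $g^*$, the ring times and the unselected marks. Then Lemma \ref{lem_token} gives
\begin{equation}\label{alpha_token}
\alpha_\xi(r)\le2\sum_{i=1}^m\E2^{-J_i},
\end{equation}
where the expectation now includes the ring times. We use two selections.

\smallskip
(i) Select all the rings in $(0,r]$. A token jumps at rate at least $1/T$, so $\E2^{-J_i}\le e^{-r/(2T)}$.

\smallskip
(ii) Let $r=1$. Set $t_m=1$ and, for $i<m$, let $t_i$ be the first ring of clock $i$ after $t_{i+1}$. Select the rings of clock $i$ in $(0,t_i)$, for every $i$. The selected rings of the clocks $j\ge i-1$ all occur before $t_i$. So, if an unselected ring of clock $i$ precedes a selected ring of clock $j$, then $j\le i-2$ and the two increments commute. Consequently, for $t\ge1$,
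\[
g^*\cdot(\text{unselected increments up to time }t)=g_t\cdot(\text{selected increments after time }t).
\]
No selected ring after time $1$ belongs to clock $m$. Hence the right side has the same last column as $g_t$, and (\ref{alpha_token}) applies.

Fix $i$ and set $j=\min(m,i+k)$. Run a token from $i$ on all the rings, and let $t^*$ be the time of its $k$-th jump. Its first $k$ jumps start from positions in $[j-2k,j]$. If $t^*<t_j$, they all occur at selected rings, and so $J_i\ge k$.

Write $\Gamma_l$ for a sum of $l$ independent standard exponential variables. Then $\lambda_jt^*$ is stochastically at most $e^{1/10}\Gamma_k$. On the other hand, $t_j-1$ is a sum of independent exponential variables of rates $\lambda_j,\ldots,\lambda_{m-1}$. If $m-j\ge20k$, then $\lambda_jt_j$ is stochastically at least $\Gamma_{20k}/e$. Otherwise, $\lambda_jt_j\ge\lambda_m/e\ge20k/e$. Comparing both $\lambda_jt^*$ and $\lambda_jt_j$ with $10k/e$, and using Chernoff's bound, we get
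\[
\PP(J_i<k)\le\PP(\Gamma_k\ge3k)+\PP(\Gamma_{20k}\le10k)\le(3e^{-2})^k+(\sqrt e/2)^{20k}\le2\cdot2^{-k}.
\]
Thus $\E2^{-J_i}\le3\cdot2^{-k}$, and $\alpha_\xi(r)\le\alpha_\xi(1)\le6m2^{-k}$ for all $r\ge1$.
\end{proof}

For $k=1,2,4,8,\ldots$, take independent processes $\xi^{(k)}$ from Lemma \ref{lem_walk}, with $T_k=2^{k/(2\gamma)}$. Their dimensions satisfy $m_k\sim(10\log2)k^2/\gamma$. Let $(Y_t)$ be i.i.d.\ Bernoulli$(p)$ variables, independent of these processes. Identify $\F$ with $\F_2^4$ through a basis whose first element is $1$. Let $\omega_t$ be the concatenation, in increasing order of $k$, of the vectors $\xi^{(k)}_t+(Y_t,0,\ldots,0)$. Given $Y_t$, these vectors are independent and uniform, which proves (b).

By (\ref{sub}) and the inequality $\min(x,y)\le x^{3/4}y^{1/4}$, the process $Z_t=(\omega_t,Y_t)$ satisfies
\[
r^\gamma\alpha_Z(r)\le\sum_k6m_k2^{-3k/4}r^\gamma e^{-r/(8T_k)}\le6(8\gamma)^\gamma\sum_km_k2^{-k/4}<\infty .
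\]
This proves (a).

Since $\sum_kT_k^{-1/2}<\infty$, almost surely for all large $k$ the points $\xi^{(k)}_t$, $1\le t\le\sqrt{T_k}$, lie on a hyperplane as in Lemma \ref{lem_walk}. The affine form that defines it takes the value $Y_t$ at $\xi_t^{(k)}+(Y_t,0,\ldots,0)$. The first coordinate of this form in our basis is a non-constant parity. Given $n$, use the least $k$ with $T_k\ge n^2$. Then $k\le8\gamma\log_2n$, so for large $n$ the components up to $k$ occupy at most $C_0\gamma(\log n)^2$ bits, with $C_0$ absolute. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm_up}}
Write $\mh$ for the class and $\Lambda=L\log(NB)\ge\log2$. Multiplying the Lipschitz constants of the layers shows that every $h\in\mh$ is $e^{C\Lambda}$-Lipschitz, with $C$ depending only on $d$ and $\lip(\sigma)$. Below, $C'$ denotes constants that may also depend on $\mz$, $\ell$ and $\sigma(0)$.

Round each $Z_t$ to a finite set $\ma\subset\mz$ of mesh $n^{-1}e^{-C\Lambda}$. This preserves (\textbf{A3}) and changes every loss by at most $C'/n$. We can take
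\[
\log|\ma|\le(d+1)(C\Lambda+\log n)+C',
\]
which is at most $c_{\epsilon/2}\gamma(\log n)^2$ if $c$ is small and $n$ is large.

Next, we recall the usual covering argument (cf.\ \cite[Proposition 1]{OK}). There are at most $(N+1)^L$ architectures. Each has at most $(L+1)(N+d+1)^2$ parameters, and hence at most $e^{C'S\Lambda}$ possible supports. By induction over the layers, changing every parameter by at most $\delta$ within $[-B,B]$ changes the network by at most $\delta e^{C'\Lambda}$ on $\mx$. So $\mh$ has a uniform $n^{-1}$-net whose cardinality has logarithm at most $C'S(\Lambda+\log n)$.

Apply Theorem \ref{thm_max}, with $\epsilon/2$, to the rounded process and the rescaled losses of this net. For large $n$, this gives
\[
\E\sup_{h\in\mh}|\widehat R_n(h)-R(h)|\le\frac{C'}n+C'n^{\epsilon/2}\sqrt{\frac{S(\Lambda+\log n)}n}\le n^\epsilon\sqrt{S/n},
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm_low}}
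\noindent\textbf{(1) Networks that compute parities.}
We use iterates of the tent map $\Theta(u)=\min(2u,2-2u)$, as in \cite{Tel}. To a sequence $\omega\in\{0,1\}^\N$, associate the number $u\in[0,1]$ whose $j$-th binary digit is the sum modulo $2$ of the first $j$ bits of $\omega$. Fair independent bits give a uniform $u$. Outside the dyadic rationals, the $j$-th bit of $\omega$ is $\ind\{\Theta^{\circ(j-1)}(u)>1/2\}$. Taking $u=x_1$, we may therefore regard a parity $\chi$ of the first $b_n$ bits as a function of $x\in[0,1]^d$.

Set $l=\lfloor\frac\kappa4\log_2n\rfloor$, $q=\lceil b_n/l\rceil$ and $u_j=\Theta^{\circ jl}(x_1)$ for $0\le j<q$. The bits of index $jl+1,\ldots,(j+1)l$ are determined by the dyadic interval of length $2^{-l}$ that contains $u_j$. Hence $2\chi-1=\prod_js_j(u_j)$, where each $s_j$ takes the values $\pm1$ and is constant on these intervals.

Let $\varphi_j(u)=s_j(u)\dist(u,2^{-l}\Z)$. Both $\varphi_j$ and $\Theta^{\circ l}$ are continuous, vanish at $0$, and are affine between consecutive multiples of $2^{-l-1}$. So they are linear combinations of the neurons $(u-i2^{-l-1})_+$, $0\le i<2^{l+1}$, with coefficients bounded by $2^{l+1}$. Set
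\[
w_0=1,\qquad w_{j+1}=\tfrac12\big(|w_j+\varphi_j(u_j)|-|w_j-\varphi_j(u_j)|\big).
\]
This operation multiplies the signs and takes the minimum of the absolute values. It uses four neurons. Thus
\[
w_q=(2\chi-1)\min_j\dist(u_j,2^{-l}\Z)
\]
is computed with $q+1$ hidden layers of width $2^{l+1}+4$. Adding $\lceil4\log_2n\rceil$ doubling layers and one clipping layer gives
\[
h_\chi=\min\big(1,\ 2^{\lceil4\log_2n\rceil}(w_q)_+\big).
\]
For large $n$, the depth is at most $C_1\kappa^{-1}\gamma\log n$, with $C_1$ absolute. The width and the weights are $\mathcal O(n^{\kappa/4})$, and there are $\mathcal O(n^{\kappa/2}\log n)$ parameters. So $h_\chi\in\mh_n$.

Moreover, $h_\chi=\chi$ outside the set $E_n=\{x:\min_j\dist(u_j,2^{-l}\Z)<n^{-4}\}$, which does not depend on $\chi$. Since $\Theta$ preserves Lebesgue measure, $E_n$ has measure at most $q2^{l+1}n^{-4}\le n^{-3}$.

\medskip
\noindent\textbf{(2) Proof of (a).}
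Take the process of Theorem \ref{thm_ex} with $p=1/4$. Let the first coordinate of $X_t$ be the number associated with $\omega_t$, and let the other coordinates be fresh i.i.d.\ uniform variables. Then (\textbf{A3}) holds, and $X_0$ is uniform and independent of $Y_0$. Since
\begin{equation}\label{tri}
\ell(u,0)+\ell(u,1)\ge1\qquad\text{for all }u\in\R,
\end{equation}
we have $R^*=R(0)=1/4$. For $h$ with values in $[0,1]$, we have $R(h)-R^*=\frac12\int h$.

By Theorem \ref{thm_ex}(c) and the Borel--Cantelli lemma, almost surely for all large $n$, none of $X_1,\ldots,X_n$ lies in $E_n$, and $\widehat R_n(h_\chi)=0$ for some non-constant $\chi$. Let $\widehat h_n$ be the first such $h_\chi$ in a fixed order, or any minimizer if there is none. As $|\int h_\chi-1/2|\le n^{-3}$, its excess risk tends to $1/4$.

\medskip
\noindent\textbf{(3) Proof of (b).}
Build $(X_t)$ in the same way, with $p=0$. With probability tending to one, no input lies in $E_n$, and some non-constant parity $\chi_0$, chosen as a function of $X_1,\ldots,X_n$, vanishes at all the inputs.

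For each parity $\chi$ of the first $b_n$ bits, the process $(X_t,h_\chi(X_t))$ satisfies (\textbf{A3}), and its risk $R_\chi$ vanishes at $h_\chi\in\mh_n$. On the event above, $\chi$ and $\chi+\chi_0$ produce the same sample. They differ on a set of measure $1/2$, so (\ref{tri}) gives
\[
R_\chi(h)+R_{\chi+\chi_0}(h)\ge\tfrac12-n^{-3}\qquad\text{for every }h .
\]
Given the inputs, $\chi\mapsto\chi+\chi_0$ is a bijection of the set of parities. Hence the average over $\chi$ of $\E R_\chi(\widetilde h_n)$ is at least $1/4-o(1)$, uniformly in the learning rule. For large $n$, some $\chi$ gives at least $1/5$. \qed

\subsection{Proof of Corollary \ref{cor}}
(a) Since $\tau>2+d/s$, we can fix $\epsilon>0$ with $\epsilon<\frac12-\frac d{2s\tau}-\frac1\tau$. Then $n^\epsilon\sqrt{S_n/n}=o(n^{-1/\tau})$. By (\ref{arch}),
\[
L_n\log(N_nB_n)\sim L_0(5d/s+4)\tau^{-2}(\log n)^2,
\]
so Theorem \ref{thm_up} applies if $c_1$ is small enough. By admissibility, every minimizer satisfies
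\[
R(\widehat h_n)-R^*\le\mk_\ell\,n^{-1/\tau}+2\sup_{h\in\mh_n}|\widehat R_n(h)-R(h)|,
\]
and Markov's inequality gives the result.

(b) Apply Theorem \ref{thm_low}(a) with $\kappa=d/(2s\tau)$ and $c_2=C_1\tau/\kappa$. Assumption (\textbf{A4}) holds with $h^*=0$. \qed

\end{document}
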